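# AN ELEMENTARY PROOF OF THE EXISTENCE OF THE EMBEDDING PATH FOR THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wang showed that the homotopy $F(x)+(t-1)F(x^0)=0$, where $F(x)=f(x^+)+x^-$, has a unique continuous solution curve on $[0,1]$ starting at $x^0$, provided that $F$ is regular on the solution set and the Jacobians of its smooth pieces have uniformly bounded inverses there. We give a short self-contained proof from Cramer's rule and elementary calculus. It uses no fixed-point theorem, no solvability theorem for linear complementarity problems and no theory of generalized derivatives. It requires only that $f$ be continuously differentiable, and it shows that the curve has Lipschitz constant at most $C\|F(x^0)\|$, where $C$ is the assumed bound on the inverses.

*Key words:* Nonlinear complementarity problem, Numerical embedding method, Minty map, P-matrix.

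## 1. Introduction

A standard way to treat the nonlinear complementarity problem is to rewrite it as the nonsmooth equation $F(x)=f(x^+)+x^-=0$. Harker and Xiao [7] applied a damped Newton method to this equation. Zhang and Wang [16] embedded it in a family of equations joining a given point to a solution. Their main result [16, Theorem 3.3] asserts the existence and uniqueness of the path to be followed, under a regularity condition and a uniform bound on certain inverse matrices. Their proof defines an auxiliary map through the solvability theorem for mixed linear complementarity problems, applies Brouwer's theorem to it, and then estimates four blocks of variables separately.

The difficult step is to invert $F$ near a regular point, and two general theories also supply this step. Robinson's theory of strong regularity [10] combines the unique solvability of P-matrix linear complementarity problems [13], the Lipschitz continuity of their solutions, and the contraction principle. See [11] for nonsmooth embedding methods and [8] for a later treatment of polyhedral problems by metric regularity. Alternatively, one may use Clarke's inverse function theorem [2], which rests on Rademacher's theorem and the calculus of generalized Jacobians. In either case one must still bound the Lipschitz constants of the local inverses uniformly along the path.

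In this paper we prove the theorem of [16] without these tools, working throughout with the matrices $GD+I-D$, where $D$ is diagonal with entries in $[0,1]$. Near a regular point, a difference $F(x)-F(y)$ is such a matrix applied to $x-y$, and a least-squares residual is orthogonal to the columns of such a matrix. A single lower bound for these matrices therefore gives uniqueness, existence, and the estimate needed for continuation.

The ingredients have precedents. Such matrices were used for complementarity problems by Gabriel and Moré [6], and in the error bounds of Chen and Xiang [1]. Reduction to the vertices of a box of matrices is familiar from Rohn's work [12]. The closest result to our Lemma 2.2 is that of Zamani and Hladík [15, Proposition 2.3], who obtain the corresponding norm bound for absolute value equations from the Sherman–Morrison formula. Minimizing the residual is a classical way to prove the inverse function theorem [14], and Clarke [2] also uses it. Ferris and Ralph [4] examine the residual of $F$ along coordinate rays. The continuation argument is the usual one [9, Section 5.3]. Our contribution is to combine these ideas into a direct proof that needs neither the linear complementarity problem nor nonsmooth calculus.

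## 2. Preliminaries

Throughout, $f:R^n\to R^n$ is continuously differentiable, with Jacobian $\nabla f$. The Lipschitz condition imposed on $\nabla f$ in [16] is not needed. We use the Euclidean norm and the induced matrix norm, and $e_i$ denotes the $i$th coordinate vector. The problem NCP($f$) asks for $u\in R^n$ with

$$u\ge 0,\qquad f(u)\ge 0,\qquad u^Tf(u)=0. \tag{2.1}$$

Put $x_i^+=\max(x_i,0)$ and $x_i^-=\min(x_i,0)$, and define the Minty map

$$F(x)=f(x^+)+x^-. \tag{2.2}$$

If $F(x)=0$, then $x^+$ solves (2.1). Conversely, a solution $u$ of (2.1) gives the zero $u-f(u)$ of $F$. See [3] for background.

For $z\in R^n$, let $\alpha=\alpha(z)$, $\beta=\beta(z)$ and $\gamma=\gamma(z)$ be the sets of indices with $z_i>0$, $z_i=0$ and $z_i<0$, respectively. A P-matrix is a square matrix whose principal minors are all positive. An empty determinant equals $1$.

**Definition 2.1.** ([7, 16]) *Let $J=\nabla f(z^+)$. The function $F$ is regular at $z$ if $J_{\alpha\alpha}$ is nonsingular and $\Sigma=J_{\beta\beta}-J_{\beta\alpha}J_{\alpha\alpha}^{-1}J_{\alpha\beta}$ is a P-matrix.*

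Let $\mathcal D(z)$ be the box of matrices $D=\operatorname{diag}(d_1,\dots,d_n)$ with

$$d_i=1\ \ (i\in\alpha),\qquad 0\le d_i\le 1\ \ (i\in\beta),\qquad d_i=0\ \ (i\in\gamma).$$

For $S\subseteq\beta$, let $D_S$ be the vertex of this box with $d_i=1$ exactly for $i\in\alpha\cup S$, and put

$$A_S(z)=\nabla f(z^+)D_S+I-D_S. \tag{2.3}$$

Up to the ordering of the coordinates, this is the block matrix $A(z)$ of [16, Theorem 3.3] for the partition $\beta^+=S$, $\beta^-=\beta\setminus S$.

**Lemma 2.2.** *Let $F$ be regular at $z$, and let $J=\nabla f(z^+)$. For every $D\in\mathcal D(z)$ the matrix $A=JD+I-D$ is nonsingular, and*

$$\|A^{-1}\|\le c(z):=\max_{S\subseteq\beta}\|A_S(z)^{-1}\|.$$

*Proof.* Write $A_S=A_S(z)$. By block elimination,

$$\det A_S=\det J_{\alpha\cup S,\,\alpha\cup S}=\det J_{\alpha\alpha}\,\det\Sigma_{SS}, \tag{2.4}$$

so the numbers $\det A_S$ are nonzero and have a common sign.

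The $i$th column of $A$ is $d_iJe_i+(1-d_i)e_i$. Hence every minor of $A$ is affine in each $d_i$ separately, and for the determinant and the adjugate we get

$$\det A=\sum_{S\subseteq\beta} w_S\det A_S,\qquad \operatorname{adj}A=\sum_{S\subseteq\beta} w_S\operatorname{adj}A_S,\qquad w_S=\prod_{i\in S}d_i\prod_{i\in\beta\setminus S}(1-d_i).$$

The weights $w_S$ are nonnegative and sum to $1$, so $\det A$ is nonzero and has the same common sign. By Cramer's rule,

$$A^{-1}=\sum_{S\subseteq\beta}\frac{w_S\det A_S}{\det A}\,A_S^{-1}.$$

This is a convex combination of the matrices $A_S^{-1}$, and the bound follows. ∎

## 3. The Existence and the Continuation of the Solution Curve

Fix $x^0\in R^n$ and consider the embedding

$$H(x,t)=F(x)+(t-1)F(x^0)=0,\qquad t\in[0,1]. \tag{3.1}$$

We first invert $F$ near a regular point. Taking $q=(1-t)F(x^0)$ in the next theorem gives the local existence, continuity and uniqueness of the solution curve, which are the subject of Theorems 3.1 and 3.2 of [16].

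**Theorem 3.1.** *Let $F$ be regular at $z$, and let $K>c(z)$. There is a closed ball $B$ with center $z$ and radius $r>0$ such that*

(a) *$\|x-y\|\le K\|F(x)-F(y)\|$ for all $x,y\in B$;*

(b) *$F(B)$ contains every $q$ with $\|q-F(z)\|<r/(2K)$.*

*Proof.* Put $J=\nabla f(z^+)$ and $\varepsilon=1/c(z)-1/K>0$. If $D\in\mathcal D(z)$ and $\|G-J\|\le\varepsilon$, then Lemma 2.2 and $\|D\|\le1$ give

$$\|(GD+I-D)v\|\ge\frac{\|v\|}{c(z)}-\varepsilon\|v\|=\frac{\|v\|}{K}\qquad\text{for all }v\in R^n. \tag{3.2}$$

Choose $r>0$ smaller than every nonzero $|z_i|$, and so small that $\|\nabla f(u)-J\|\le\varepsilon$ whenever $\|u-z^+\|\le r$. For $x\in B$ we then have $\|x^+-z^+\|\le r$, and $x_i$ has the sign of $z_i$ whenever $z_i\ne0$.

(a) Let $x,y\in B$. The function $s\mapsto s^+$ is nondecreasing and $1$-Lipschitz, so by the choice of $r$ we have $x^+-y^+=D(x-y)$ for some $D\in\mathcal D(z)$. Then $x^--y^-=(I-D)(x-y)$, and

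$$F(x)-F(y)=(GD+I-D)(x-y),\qquad G=\int_0^1\nabla f\big(y^++s(x^+-y^+)\big)\,ds.$$

Since $\|G-J\|\le\varepsilon$, inequality (3.2) gives (a).

(b) Let $x$ minimize $\|F(\cdot)-q\|^2$ over $B$, and put $p=F(x)-q$ and $G=\nabla f(x^+)$. By (a),

$$\|x-z\|\le K\big(\|p\|+\|q-F(z)\|\big)\le 2K\|q-F(z)\|<r,$$

so $x$ is interior to $B$. The one-sided derivatives of $\|F(\cdot)-q\|^2$ at $x$ in the directions $e_i$ and $-e_i$ are therefore nonnegative. This means that

$$\begin{cases}p^TGe_i=0 & \text{if } x_i>0,\\ p^TGe_i\ge 0\ge p^Te_i & \text{if } x_i=0,\\ p^Te_i=0 & \text{if } x_i<0.\end{cases}$$

In each case $p$ is orthogonal to $d_iGe_i+(1-d_i)e_i$, with $d_i=1$, a suitable $d_i\in[0,1]$, and $d_i=0$, respectively. Thus

$$p^T(GD+I-D)=0\qquad\text{for some } D\in\mathcal D(x)\subseteq\mathcal D(z).$$

This matrix is nonsingular by (3.2). Hence $p=0$, that is, $F(x)=q$. ∎

We can now prove the main theorem of [16], together with an explicit Lipschitz constant. Put

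$$Z=\{z\in R^n \mid H(z,t)=0\ \text{for some } t\in[0,1]\}.$$

**Theorem 3.2.** *Suppose that $F$ is regular at every point of $Z$, and that there is a constant $C$ with $\|A_S(z)^{-1}\|\le C$ for all $z\in Z$ and $S\subseteq\beta(z)$. Then there is exactly one continuous curve $x:[0,1]\to R^n$ with*

$$x(0)=x^0,\qquad H(x(t),t)=0\quad\text{for all } t\in[0,1].$$

*Its endpoint $x^*=x(1)$ is a zero of $F$, so $(x^*)^+$ solves NCP($f$). Moreover,*

$$\|x(t)-x(s)\|\le C\,\|F(x^0)\|\,|t-s|\qquad\text{for all } s,t\in[0,1]. \tag{3.3}$$

*Proof.* Put $b=F(x^0)$ and fix $K>C$. Theorem 3.1 applies with this $K$ at every point of $Z$. By a *path* we mean a continuous solution of $F(x(t))=(1-t)b$ with $x(0)=x^0$, defined on a subinterval of $[0,1]$ that contains $0$. The interval $\{0\}$ is allowed, so paths exist.

By Theorem 3.1(a), two paths that agree at some $t$ agree near $t$. The set where they agree is also closed in their common interval and contains $0$, so it is the whole common interval. Again by (a), every path is Lipschitz with constant $K\|b\|$ near each point of its interval. By subdivision, it is Lipschitz with this constant on the whole interval.

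The union of all paths is therefore a $K\|b\|$-Lipschitz path $x$ that has no proper extension. Let $\tau$ be the right endpoint of its interval. Then $\tau$ belongs to the interval, since otherwise the Lipschitz bound would give a limit at $\tau$, and this limit would extend the path by the continuity of $F$.

Suppose that $\tau<1$. Theorem 3.1(b) at $z=x(\tau)$ gives a solution in $B$ of $F(x)=(1-t)b$ for all $t\ge\tau$ close to $\tau$. By (a), this solution is continuous in $t$ and equals $z$ at $t=\tau$. It extends the path, which is a contradiction. Hence $\tau=1$. Letting $K$ decrease to $C$ gives (3.3). ∎

The constant in (3.3) is attained for $f(u)=u$, where $C=1$ and $x(t)=(1-t)x^0$. Uniqueness refers to the curve starting at $x^0$, since the hypotheses allow $F$ to have other zeros. An example is $n=1$, $f(u)=(u-1)(u-3)$, $x^0=1$.

**Remark 3.3.** We have read the bound in [16, Theorem 3.3] as holding for every partition of $\beta$, which is how it is used there. Theorem 3.2 remains true if regularity on $Z$ is kept and the bound is assumed for only one set $S\subseteq\beta(z)$ at each $z\in Z$. This refinement uses Lebesgue's differentiation theorem in one variable.

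Indeed, the uniformity of $K$ was needed only for the global Lipschitz bound on paths. By Theorem 3.1(a), with $K$ depending on the point, a path is locally Lipschitz. It is therefore differentiable almost everywhere and is the integral of its derivative. The zeros of $x_i$ at which $x_i'$ exists and is nonzero are isolated, and hence countable. So for almost every $t$ we have $x_i'(t)=0$ for all $i\in\beta(x(t))$.

At such a $t$ and for such $i$, we have $x_i(s)^+=o(|s-t|)$ as $s\to t$. Thus $(x^+)'(t)=D_Sx'(t)$ for every $S\subseteq\beta(x(t))$, and differentiating (3.1) gives

$$A_S(x(t))\,x'(t)=-F(x^0)\qquad\text{for every } S\subseteq\beta(x(t)).$$

A single set $S$ satisfying the bound now yields $\|x'(t)\|\le C\|F(x^0)\|$ almost everywhere, which is the required Lipschitz bound.

Finally we recover [16, Theorem 3.5] by checking both hypotheses of Theorem 3.2 for the following class of functions.

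**Definition 3.4.** ([3, 16]) *The function $f$ is a uniform P-function on $R^n_+$ if, for some $\mu>0$,*

$$\max_i\,(u_i-v_i)\big(f_i(u)-f_i(v)\big)\ge\mu\|u-v\|^2\qquad\text{for all } u,v\ge 0.$$

**Theorem 3.5.** *Let $f$ be continuously differentiable and a uniform P-function on $R^n_+$. Then for every $x^0\in R^n$, equation (3.1) has exactly one continuous solution curve on $[0,1]$ starting at $x^0$, and its endpoint is the only zero of $F$.*

*Proof.* Apply Definition 3.4 to $u+sv$ and $u$, where $u>0$, and let $s\to0$. This gives

$$\max_i v_i(\nabla f(u)v)_i\ge\mu\|v\|^2\qquad\text{for all } v\in R^n,$$

and by continuity the same holds for all $u\ge0$. We now argue as in [5]. A principal submatrix of $\nabla f(u)$ has no real eigenvalue $\lambda\le0$, since an eigenvector padded with zeros would violate the inequality. Nonreal eigenvalues occur in conjugate pairs, so all principal minors of $\nabla f(u)$ are positive. By the identity (2.4), $F$ is regular everywhere.

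For any $x,y\in R^n$ we have $(x_i^+-y_i^+)(x_i^--y_i^-)\ge0$ for all $i$. Therefore

$$\mu\|x^+-y^+\|^2\le\max_i\,(x_i^+-y_i^+)\big(F_i(x)-F_i(y)\big)\le\|x^+-y^+\|\,\|F(x)-F(y)\|. \tag{3.4}$$

In particular, $F(x)=F(y)$ forces $x^+=y^+$ and then $x^-=y^-$, so $F$ is injective.

Taking $y=x^0$ in (3.4) shows that, for $z\in Z$, the point $z^+$ lies in the compact set

$$Q=\{u\ge0\mid \|u-(x^0)^+\|\le\|F(x^0)\|/\mu\}.$$

For each of the $2^n$ diagonal matrices $D$ with entries $0$ or $1$, the matrix $\nabla f(u)D+I-D$ is continuous in $u\in Q$. It is nonsingular there, because its determinant is a principal minor of $\nabla f(u)$. The inverses of these matrices thus have a common bound $C$ on $Q$, and Theorem 3.2 applies. ∎
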